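# Stochastic Allocation by First Failures

Claude

*Autonomous unpublished manuscript*

A resource is divided among activities that face independent, identically distributed demand vectors with arbitrarily dependent components. The system fails when any allotment is exceeded. We analyze the rule that gives each successive unit to the activity that fails first in a simulated run. With $B$ units it attains, in expectation, at least a fraction $1-S/(B+1)$ of the best expected lifetime possible with $S$ whole units. Now suppose that the free resource is reallocated after every failure, and that demands are integer with finite variance. The rule then needs at most twice the expected number of allocations of an optimal adaptive policy, plus $2\ln(S+1)$ and a term measuring the variability of demand size. Under the Bansal–Khot hypothesis and NP ⊄ BPP, neither leading constant can be improved in polynomial time. For integer demands the rule also gives a 1.743-approximation for a multi-installation inventory problem.

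---

WE STUDY how a limited resource should be divided when the whole system stops as soon as one activity runs out. Mendelson, Pliskin and Yechiali [8, 9] posed this question for files sharing a storage device, where every overflow forces a reorganization. They proved that allocation in proportion to mean demand is asymptotically optimal as the supply $S$ grows, the demand distribution being fixed. Two questions remain. What should be done with a given supply, which may be small relative to the number of activities or to their occasional large demands? And how can reorganizations be kept few over the whole life of the device?

Later work gave bounds and heuristics [1], and optimal rules under a structural condition [11]. We know of no earlier approximation guarantee for either question that holds for every supply, every number of activities and arbitrary dependence. We obtain such guarantees from one rule: *simulate the system until it fails, give one more unit to the activity that failed, and start again.* The rule uses no knowledge of the distribution. Subject to the complexity assumptions stated above, its leading constants are the best possible for any efficient algorithm.

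Section 1 defines the problem and the rule. Section 2 proves an inequality that compares the rule with all allocations at once, and derives the lifetime guarantee. Section 3 treats repeated reorganization under integer demands and proves the factor 2. For bounded demands it also removes the logarithmic term, at the price of a larger constant. Section 4 gives the matching conditional lower bounds, and Section 5 treats the inventory problem of [9].

## 1. THE PROBLEM AND THE RULE

There are $n$ activities. The demands $V^1,V^2,\dots$ are independent copies of a nonnegative random vector $V$, whose components may depend on one another in any way. Demands equal to the zero vector can be discarded, so we assume $V\ne0$. Write $|x|=\sum_i x_i$ and $D^k=V^1+\dots+V^k$, with $D^0=0$. For $x\ge0$ define

$$T(x)=\min\{k: D^k\not\le x\},\qquad \ell(x)=ET(x).$$

The function $\ell$ is finite, nondecreasing and at least 1. Conditioning on $V^1$ gives

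$$\ell(x)=1+E[\ell(x-V);\,V\le x].\tag{1}$$

Suppose the times between demands are i.i.d. with finite mean $E\tau$ and are independent of the demands. The expected time until failure is then $\ell(x)E\tau$ [9, Lemma 1]. We therefore call $\ell(x)$ the expected lifetime.

The resource is allotted in whole units, so an *allocation* is a vector in $\mathbb Z_+^n$. Divisible resources are covered after Theorem 1. For integer $S\ge0$ put

$$v(S)=\max\{\ell(x): x\in\mathbb Z_+^n,\ |x|\le S\}.$$

Proportional allocation can be arbitrarily poor, even with far more resource. Let $V_1=1$, and let $V_2$ equal $S^3$ with probability $1/S$ and 0 otherwise. The allocation $(S,0)$ has expected lifetime at least $(1-1/e)S$. A proportional division of as many as $S^2$ units gives activity 1 less than one unit, and fails at the first demand.

**The first-failure rule.** Put $z_0=0$. Given $z_b$, run the system with allocation $z_b$ on a fresh demand sequence until it fails. Take the lowest-numbered activity whose allotment was exceeded, and add one unit to it. Call the result $z_{b+1}$.

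Thus $z_0\le z_1\le\cdots$ and $|z_b|=b$. The rule can also be started from any allocation $y$ in place of 0. For integer demands, $z_0,\dots,z_S$ are computed from at most $S^2$ draws of $V$. Throughout, polynomial time allows polynomial dependence on $S$ itself. This convention applies to the lower bounds as well.

## 2. ANALYSIS OF $\ell(z_b)$

We first count how often a rival allocation can outlast the rule, and then convert this count into a statement about expected lifetimes.

The counting argument is in the spirit of Pitt's vertex cover algorithm [10], and its conclusion resembles the stability inequality for committee lotteries [4]. Trade-offs between extra budget and the probability of failure at a fixed horizon are known for chance-constrained covering [13].

Fix an allocation $x$. Let $q_b=P(T(x)>T(z_b))$, where both lifetimes are measured on one demand sequence independent of the rule. Since $z_b$ increases, $q_b$ is nonincreasing.

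LEMMA 1. *If the rule is started from $y$, then $\sum_{b\ge0}q_b\le|(x-y)^+|$.*

*Proof.* The sequence used to test $z_b$ is independent of $z_b$, so $x$ outlasts $z_b$ on that sequence with probability $q_b$. Suppose it does. Let $k=T(z_b)$, and let $i$ be the activity selected. Then $z_{b,i}<D_i^k\le x_i$. Both allocations are integer, so

$$|(x-z_{b+1})^+|=|(x-z_b)^+|-1.$$

The quantity $|(x-z_b)^+|$ is nonnegative and never increases. Hence this happens at most $|(x-y)^+|$ times. Take expectations. ∎

LEMMA 2. *For every $x\ge0$ and every stopping time $\sigma$ of the demand sequence, $\ell(x)P(T(x)\le\sigma)\le E\sigma$.*

*Proof.* By the strong Markov property and monotonicity,

$$\ell(x)=E\min(T(x),\sigma)+E[\ell(x-D^\sigma);\,T(x)>\sigma]\le E\sigma+\ell(x)P(T(x)>\sigma).\qquad∎$$

From now on $z_b$ denotes the sequence started from 0.

THEOREM 1. *For every $n$, every demand distribution and every integer $S\ge0$,*

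$$\sum_{b\ge0}E\left(1-\frac{\ell(z_b)}{v(S)}\right)^+\le S.\tag{2}$$

*In particular, for every integer $B\ge S$,*

$$E\ell(z_B)\ge\left(1-\frac S{B+1}\right)v(S).\tag{3}$$

*Proof.* Let $x$ attain $v(S)$. Condition on $z_b$ and apply Lemma 2 with $\sigma=T(z_b)$. This gives $q_b\ge E(1-\ell(z_b)/v(S))^+$, so (2) follows from Lemma 1. Each of the first $B+1$ terms of (2) is at least $1-E\ell(z_B)/v(S)$, which gives (3). ∎

Thus $\lfloor\beta S\rfloor$ units secure the fraction $1-1/\beta$ of $v(S)$. At $\beta=1$ this is no constant fraction, and Section 4 shows that none should be expected.

If the resource is divisible, take the unit to be $\varepsilon S/n$. Rounding up any division of $S$ then costs at most $\varepsilon S$. So $\lfloor\beta n/\varepsilon\rfloor$ simulated runs allocate at most $\beta S$ and secure the fraction $1-(1+\varepsilon)/\beta$ of the optimum.

Inequality (2) also limits how many budgets the rule can serve poorly. The next corollary expresses this in terms of the failure rate $1/\ell$.

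COROLLARY 1. *For every integer $F\ge1$,*

$$\sum_{b=0}^{F-1}E\frac1{\ell(z_b)}\le2\sum_{f=0}^{F-1}\frac1{v(f)}.\tag{4}$$

*Proof.* For $r>0$, let $s(r)$ be the number of $f\in\{0,\dots,F-1\}$ with $rv(f)<1$. We claim that

$$\sum_{b<F}E(1-r\ell(z_b))^+\le s(r).$$

This is trivial if $s(r)=F$. Otherwise $r\ge1/v(s(r))$, because $v$ is nondecreasing, and the claim follows from (2) with $S=s(r)$. Now integrate over $r>0$, using $\int_0^\infty(1-r\ell)^+dr=1/(2\ell)$. ∎

The rule retains the asymptotic optimality that [9] established for proportional allocation.

COROLLARY 2. *If the demand distribution is fixed and $\mu=E|V|<\infty$, then $E\ell(z_S)/v(S)\to1$ as $S\to\infty$.*

*Proof.* Fix $0<\varepsilon<1/2$. Put $t=\lfloor S/((1+\varepsilon)\mu)\rfloor$ and $x_i=\lceil(1+\varepsilon^2)tEV_i\rceil$. With probability $1-o(1)$ we have both $T(x)>t$ and $|D^t|>(1-\varepsilon^2)t\mu$. Hence $q_b=1-o(1)$ uniformly for $b\le(1-\varepsilon^2)t\mu$.

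By Lemma 1, the remaining $q_b$ sum to at most $(2\varepsilon^2+o(1))t\mu$. At least $\varepsilon t\mu$ of them have $b\le S$, so $q_S\le2\varepsilon+o(1)$. Therefore $E\ell(z_S)\ge(1-2\varepsilon-o(1))t$. The elementary renewal theorem gives $v(S)\le(1+o(1))S/\mu$. Let $\varepsilon\to0$. ∎

## 3. REPEATED REORGANIZATION

In this section demands are integer vectors with finite variance. Put

$$\mu=E|V|,\qquad\gamma=E|V|^2/\mu^2 .$$

Thus $\gamma=1$ when all demands have the same total size.

A device holds $S$ units. After $k$ demands its free space is $f_k=S-|D^k|$, and operation ends when this first becomes negative. Until then a policy keeps a vector $y_k\in\mathbb Z_+^n$ of unused allotments, with $|y_k|\le f_k$. At the next demand it either sets $y_{k+1}=y_k-V^{k+1}$, which must be nonnegative, or it *reorganizes* and chooses $y_{k+1}$ afresh. Decisions may use the past, the demand distribution and independent randomization.

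Let $R$ be the number of allocations made, that is, one plus the number of reorganizations. Let $R^*$ be the minimum of $ER$ over all policies. The *first-failure policy* computes $z_0,\dots,z_S$ once. It reorganizes only when forced, and it allocates $z_f$ when the free space is $f$. It receives no extra resource.

Redistribution of slack also arises in distributed threshold monitoring. There, absolute bounds on communication are known for worst-case inputs [5] and for random unit demands [12]. Our comparison is with the best policy for the given distribution. The closest precedent for the factor 2 is the weighted round-robin rule of Jäger and Warode [6] for precedence-constrained scheduling, in which each waiting job lends its weight to a job that blocks it.

For a function $\psi$ on $\{0,\dots,S\}$ define

$$G(\psi)=E\sum_{k\ge0:\,f_k\ge0}\psi(f_k).$$

LEMMA 3. *If $\psi$ is nonincreasing with values in $[0,1]$, then $|G(\psi)-\mu^{-1}\sum_f\psi(f)|\le\gamma$.*

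*Proof.* Let $U(t)=\sum_{k\ge0}P(|D^k|\le t)$. For integer $t\ge0$, Wald's identity shows that $\mu U(t)$ is the mean of the first $|D^k|$ exceeding $t$. The excess over $t$ is at least 1. By Lorden's inequality [7], its mean is at most $E|V|^2/\mu$. Hence

$$0\le U(t)-(t+1)/\mu\le\gamma,$$

and this also holds at $t=-1$. If $\psi$ is the indicator of $\{f<F\}$, with $0\le F\le S+1$, then $G(\psi)=U(S)-U(S-F)$ and the claim follows. Every admissible $\psi$ is a convex combination of these indicators. ∎

LEMMA 4. *Let $\psi\ge0$ be nonincreasing, and consider a policy that reorganizes only when forced. Count the allocations $y$ that it makes, at free space $f$, for which $\ell(y)\psi(f)\ge1$. The expected count is at most $G(\psi)$.*

*Proof.* An allocation $y$ made at step $k$ is in force at steps $k,\dots,k+T-1$, where $T$ has conditional mean $\ell(y)$. At these steps the free space lies in $[0,f_k]$. If the allocation is counted, they contribute at least $\ell(y)\psi(f_k)\ge1$ to $\sum_j\psi(f_j)$ in conditional expectation. Different allocations occupy disjoint steps. ∎

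The next lemma is a lower bound on every adaptive policy.

LEMMA 5. *For every integer $F$ with $1\le F\le S+1$,*

$$\frac1\mu\sum_{f=0}^{F-1}\frac1{v(f)}\le R^*+\ln v(F-1)+\gamma.\tag{5}$$

*Proof.* Take any policy. While $f_k\ge0$, put $v_k=v(f_k)$ and $a_k=\ell(y_k)/v_k\le1$. Once operation has ended, put $v_k=1$ and $a_k=0$. Let $I_k$ indicate a reorganization at step $k$. Whenever $f_k\ge0$, we claim that

$$\mathbf 1\{V^{k+1}\le y_k\}\frac{\ell(y_k-V^{k+1})}{v_k}\ \ge\ a_{k+1}-I_{k+1}-\ln\frac{v_k}{v_{k+1}}.\tag{6}$$

If a reorganization occurs or operation ends, the right side is nonpositive. Otherwise the left side equals $a_{k+1}\theta$, where $\theta=v_{k+1}/v_k\le1$, and

$$a_{k+1}\theta\ge a_{k+1}-(1-\theta)\ge a_{k+1}+\ln\theta.$$

This proves (6). By (1), the left side of (6) has conditional mean $a_k-1/v_k$ given the history $\mathcal F_k$. Therefore

$$\frac1{v_k}\le E\left[a_k-a_{k+1}+I_{k+1}+\ln\frac{v_k}{v_{k+1}}\ \Big|\ \mathcal F_k\right].$$

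Sum over the steps with $0\le f_k<F$ and take expectations. These steps are consecutive and number at most $F$, so the sum telescopes. With $\psi(f)=\mathbf 1\{f<F\}/v(f)$ we obtain $G(\psi)\le ER+\ln v(F-1)$. Apply Lemma 3. ∎

THEOREM 2. *For integer demands with finite variance, and for every $n$ and $S$, the first-failure policy satisfies*

$$ER\le2R^*+2\ln(S+1)+3\gamma.$$

*Proof.* Condition on $z_0,\dots,z_S$, and apply Lemmas 4 and 3 with $\psi(f)=1/\ell(z_f)$. Then use (4) and (5):

$$ER\le\frac1\mu\sum_{f=0}^SE\frac1{\ell(z_f)}+\gamma\le\frac2\mu\sum_{f=0}^S\frac1{v(f)}+\gamma\le2R^*+2\ln v(S)+3\gamma.$$

Finally, $v(S)\le S+1$ because $|V|\ge1$. ∎

The logarithm matters when $R^*$ is very small, so that single allocations last through most of the remaining space. To handle this case we start the rule from a sampled demand total, and let it add only the safety stock.

Assume now that $|V|\le d$ for a known integer $d$. For integer $u\ge1$ let

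$$\kappa(u)=\min\{k:|D^k|\ge u\},\qquad Y(u)=D^{\kappa(u)}.$$

Then $u\le|Y(u)|<u+d$. Say that $x$ *carries* $u$ if $Y(u)\le x$, or equivalently if $T(x)>\kappa(u)$. Let $c(u)$ be the least size of an allocation that carries $u$ with probability at least $3/4$. The function $c$ is nondecreasing, and $c(u)\ge u$.

LEMMA 6. *If $1\le u\le u'$, then $c(u)-u\le c(u')-u'+2d$.*

*Proof.* Put $h=u'-u-2d$. If $h\le0$, monotonicity suffices. Otherwise let $Y'(u)$ be the copy of $Y(u)$ formed from the demands after step $\kappa(h)$. It is independent of $Y(h)$. The vector $Y(h)+Y'(u)$ is a partial sum of demands of size less than $u'$, so it is at most $Y(u')$.

Let $x$ attain $c(u')$. Then $P(Y(h)+Y'(u)\le x)\ge3/4$. Hence $P(Y'(u)\le x-y)\ge3/4$ for some value $y$ of $Y(h)$, and $c(u)\le c(u')-h$. ∎

THEOREM 3. *There is an absolute constant $C$ with the following property. For integer demands with $|V|\le d$, one can construct from samples, in time polynomial in $n$ and $S$, a randomized policy with*

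$$ER\le C(R^*+d/\mu).$$

*Proof.* We construct the policy, bound $R^*$ from below, and then count the policy's allocations in two ranges of free space.

*(i) The policy.* For each pair of integers $d\le u\le f\le S$, form a *candidate* as follows. Draw $y$ distributed as $Y(u)$, and discard it if $|y|>f$. Otherwise apply the first-failure rule from $y$ until the size is $f$. Call the pair *good* if

$$f\ge u+d+8(c(u)-u).\tag{7}$$

Consider a good pair, and let $x$ attain $c(u)$. With probability at least $3/4$ we have $y\le x$, and then $|x-y|\le c(u)-u$. The rule takes at least $8(c(u)-u)$ steps. By Lemma 1, given such a $y$, the allocation $x$ outlasts the candidate with probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ the candidate is one that $x$ outlasts with probability at most $1/4$. So with probability at least $3/8$ we obtain a candidate whose chance of carrying $u$ is at least $1/2$.

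Form $O(\log(S+2))$ candidates for each pair, and test each on $O(\log(S+2))$ fresh runs. Accept those that carry $u$ in at least $5/12$ of their runs. By Hoeffding's inequality, the following both hold with probability at least $1-1/(S+1)$:

- Every good pair has an accepted candidate.
- Every accepted candidate carries its $u$ with probability at least $1/3$.

Since $R\le S+1$, the exceptional event adds at most 1 to $ER$. We condition on its complement.

The policy reorganizes only when forced. At free space $f$ it uses an accepted candidate of size $f$ with the largest $u$. If there is none, it uses $z_f$, computed independently.

*(ii) A lower bound.* Put $s_0=S$. As long as $s_j\ge c(d)$, define

$$u_j=\max\{u:c(u)\le s_j\}\ge d,\qquad s_{j+1}=s_j-u_j\ge0.$$

Let $J$ be the first index with $s_J<c(d)$.

Consider any policy and any $j<J$. When the free space is first at most $s_j$, it exceeds $s_j-d\ge0$. The unused allotments then have size less than $c(u_j+1)$. With probability more than $1/4$ they fail to carry $u_j+1$ on the subsequent demands. In that event the current allocation ends at a demand that arrives when the free space lies in $(s_{j+1}-d,\,s_j]$. Since every $u_j\ge d$, no point lies in more than two of these intervals. Each allocation ends once, so

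$$J\le8R^*.\tag{8}$$

*(iii) Large free space.* Put $t_j=8s_j+18d$, so that $S\le t_0$. Suppose our policy allocates at free space $f\in(t_{j+1},t_j]$, where $j<J$. Let $u=\min(u_j,\,f-t_{j+1}+d)\ge d$. Lemma 6 gives $c(u)-u\le s_{j+1}+2d$, and so

$$u+d+8(c(u)-u)\le f-t_{j+1}+8s_{j+1}+18d=f.$$

Thus the pair $(u,f)$ is good. With conditional probability at least $1/3$, the allocation therefore lasts until the free space has fallen by $u_j$ or has left the interval. The interval has length $8u_j$, so this can happen at most eight times. The expected number of allocations made in the interval is at most 24. By (8), all these intervals together account for at most $192R^*$.

*(iv) Small free space.* Let $F=\min(c(d),S+1)$. The remaining allocations are made at free space at most $\min(t_J,S)<26F$. Put

$$H=\frac1\mu\sum_{f<F}\frac1{v(f)}.$$

An allocation $x$ of size less than $F$ has $P(T(x)\le\kappa(d))>1/4$. By Lemma 2 and Wald's identity, $v(F-1)\le4E\kappa(d)\le8d/\mu$. Together with (5) and $1\le\gamma\le d/\mu$, this gives

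$$F/d\le8H,\qquad H\le R^*+\ln(8d/\mu)+\gamma\le R^*+4d/\mu.$$

Each accepted candidate lasts through at least $d$ units with probability at least $1/3$. The expected number used in this range is therefore at most $3\cdot26F/d\le624H$.

For the allocations $z_f$, apply Lemmas 4 and 3 with $\psi(f)=\mathbf 1\{f<26F\}/\ell(z_f)$. By monotonicity and (4), their expected number is at most

$$\frac{26}\mu\sum_{f<F}E\frac1{\ell(z_f)}+\gamma\le52H+\gamma.$$

Altogether $ER\le192R^*+676H+\gamma+1\le C(R^*+d/\mu)$. ∎

The constant $C$ obtained here is large. We do not know whether the factor 2 can be kept without the logarithmic term.

## 4. OPTIMALITY OF THE GUARANTEES

The Bansal–Khot hypothesis is a variant of the Unique Games Conjecture that requires expansion of the constraint graph. We use only the following published consequence ([2, Section 7.2], stated explicitly in [3, Theorem 4]).

Fix an integer $Q\ge2$ and put $\delta=1/Q$. Under the hypothesis, it is NP-hard to distinguish the following two cases for a bipartite graph with sides $X$ and $W$, each of size $N$.

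- **Yes.** There are partitions $X_0,\dots,X_{Q-1}$ of $X$ and $W_0,\dots,W_{Q-1}$ of $W$, all parts having size at least $(1-\delta)\delta N$, with no edge between $X_i$ and $W_j$ when $j<i$.
- **No.** Any subset of $X$ and any subset of $W$, each of size at least $\delta N$, are joined by an edge.

We turn such a graph into a demand distribution. We may assume $N\ge Q^3$ and $X=\{1,\dots,N\}$. Let $L\ge N^2$ be a prime. The activities are the pairs in $X\times\mathbb Z_L$, together with one extra activity.

To generate a demand, choose $w\in W$ and $\alpha,\alpha'\in\mathbb Z_L$ uniformly and independently. For each neighbor $i$ of $w$, request one unit at $(i,\alpha+\alpha'i)$. Also request $N-\deg w$ units at the extra activity. Then $|V|=N$, and the distribution is given by a list of $NL^2$ equally likely vectors. The labels $\alpha+\alpha'i$, $i\in X$, are uniform and pairwise independent.

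LEMMA 7. *In the No case, $P(V\le x)\le2\delta$ for every allocation with $|x|\le(1-2\delta)NL$. In the Yes case,*

$$\frac1{v(f)}\le1-\frac f{NL}+6\delta\qquad(0\le f\le NL).\tag{9}$$

*Proof.* In the No case, at least $2\delta NL$ pairs receive nothing from $x$. Let $Z$ be the set of $i\in X$ for which $(i,\alpha+\alpha'i)$ receives nothing. Its size has mean at least $2\delta N$ and variance at most $N/4$. Chebyshev's inequality gives $P(|Z|<\delta N)\le1/(4\delta^2N)\le\delta$. If $|Z|\ge\delta N$, fewer than $\delta N$ vertices $w$ have no neighbor in $Z$. Hence $P(V\le x)\le2\delta$.

In the Yes case, fix $0\le j\le Q$. Let $x$ give one unit to every pair whose first coordinate lies in $X_0\cup\dots\cup X_{j-1}$, and $QN$ units to the extra activity. This union has at most $(j+1)\delta N$ vertices, so $|x|\le(j+2)\delta NL$.

A demand has $w\in W_0\cup\dots\cup W_{j-1}$ with probability $p\ge(j-1)\delta$, and it then uses only pairs supplied by $x$. Given the vertices $w$ of the first $Q$ demands, the probability that two of them use the same pair is at most $Q^2N/L\le\delta$. Therefore

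$$\ell(x)\ge(1-\delta)\sum_{k<Q}p^k\ge\frac{1-\delta}{1-p+\delta}.$$

The last step uses $(1-p)\sum_{k<Q}p^k=1-p^Q$ and $\delta\sum_{k<Q}p^k\ge p^Q$. Since $\ell(x)\ge1$, it follows that $1/\ell(x)\le1-p+2\delta\le1-(j-3)\delta$.

If $f\ge2\delta NL$, take $j=\lfloor f/(\delta NL)\rfloor-2$ to obtain (9). For smaller $f$, (9) is trivial. ∎

THEOREM 4. *Assume the Bansal–Khot hypothesis and NP ⊄ BPP. Fix $\beta\ge1$ and $0<\varepsilon<1$. No randomized polynomial-time algorithm can, on every instance,*

*(a) return an allocation $x$ with $|x|\le\beta S$ and $E\ell(x)\ge(1-1/\beta+\varepsilon)v(S)$; or*

*(b) implement a policy with $ER\le(2-\varepsilon)R^*+S^{1-\varepsilon}$.*

*This holds even for integer demands of equal total size, with the distribution listed explicitly and $S$ written in unary.*

*Proof.* Let $a=\lceil1/\varepsilon\rceil+2$, and choose the prime $L$ between $N^a$ and $2N^a$. The construction has polynomial size. We take $\delta$ small in terms of $\varepsilon$.

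(a) Put $S=\lfloor(1-2\delta)NL/\beta\rfloor$. In the No case, Lemma 7 and Lemma 2 with $\sigma=1$ give $\ell(x)\le1/(1-2\delta)$ whenever $|x|\le\beta S$. In the Yes case, (9) gives $1/v(S)\le1-1/\beta+9\delta$. For $9\delta\le\varepsilon$, the algorithm's output would then satisfy

$$E\ell(x)\ge\frac{1-1/\beta+\varepsilon}{1-1/\beta+9\delta}\ge\frac{1+\varepsilon}{1+9\delta}.$$

For small $\delta$ the two cases are separated by a positive constant. Lifetimes are at most $\beta S+1$, so polynomially many independent runs of the algorithm and the system distinguish the cases. This would put NP in BPP.

(b) Put $S=NL$, so that $f_k=(L-k)N$. In the Yes case, consider the policy that allocates so as to attain $v(f)$ and reorganizes only when forced. Lemma 4 and (9) give

$$R^*\le\sum_{k=0}^L\frac1{v(f_k)}\le\left(\tfrac12+6\delta\right)(L+1).$$

In the No case, for $2\delta L\le k<L$, demand $k+1$ forces a reorganization with probability at least $1-2\delta$ under any policy. Counting the initial allocation, $ER\ge(1-2\delta)^2L$.

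Our choice of $a$ makes $S^{1-\varepsilon}=o(L)$ as $N\to\infty$. For small $\delta$ we have $(2-\varepsilon)(\frac12+6\delta)<(1-2\delta)^2$. Since $R\le L+1$, repeated simulation of the policy again distinguishes the cases. ∎

Under these assumptions, therefore, the curve $1-1/\beta$ of Theorem 1 is optimal at every $\beta$, and so is the factor 2 of Theorem 2. The case $\beta=1$ shows a sharp difference between the two problems. Without extra resource, the time until the *next* reorganization cannot be approximated within any constant. Yet on the same class of instances, where $d=\mu$, Theorem 3 approximates the *total number* of allocations within a constant.

## 5. APPLICATION TO INVENTORY

In the multi-installation model of [9, Section 4], a shortage at any outlet triggers an immediate order that restores all the stocks to levels $x$. An order costs $A>0$, and stock costs $h>0$ per unit per unit time. The problem is to choose $x$ so as to minimize the long-run average cost. The large-stock approximation in [9] leads to Wilson's lot size, divided proportionally. We give a guarantee for the exact cost, assuming integer demands.

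Put $K=A/(hE\tau)$. By the renewal-reward theorem, the average cost divided by $h$ is

$$\varphi(x)=\frac K{\ell(x)}+|x|-a(x),\qquad\text{where}\quad a(x)=\frac1{\ell(x)}E\sum_{k=0}^{T(x)-1}|D^k|.\tag{10}$$

LEMMA 8. $0\le a(x)\le|x|/2$.

*Proof.* For $t\ge1$, the event $T(x)=t+1$ is $\{D^t\le x,\ D^{t+1}\not\le x\}$, which is symmetric in the first $t$ demands. Given this event, $|D^k|$ has mean at most $k|x|/t$ for $k\le t$. The sum in (10) thus has conditional mean at most $(t+1)|x|/2$. When $T(x)=1$ the sum is zero. ∎

Rounding $x$ down leaves $T(x)$ unchanged and does not increase the cost. Also $\varphi(x)\ge|x|/2$ and $\varphi(0)=K$. Hence the minimum $\varphi^*$ over all $x\ge0$ is attained at an integer vector, and $\min_b\varphi(z_b)$ is attained at some $b\le2K$.

THEOREM 5. *For integer demands, with any number of outlets and any dependence among them,*

$$E\min_{b\le2K}\varphi(z_b)\le\frac{\varphi^*}{3-4/\sqrt e}<1.743\,\varphi^*.$$

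*Proof.* Let $x$ be an optimal integer vector, and put $r=\varphi^*-|x|$. Define

$$\Gamma(y)=E\sum_{k<T(y)}\big(\varphi^*-|y|+|D^k|\big).$$

By (10), $\Gamma(y)\le K$ for all $y\ge0$, with equality at $x$. Split the sum for $\Gamma(x)$ at a stopping time $\sigma$. The later part has mean $E[\Gamma(x-D^\sigma);\,T(x)>\sigma]\le KP(T(x)>\sigma)$. Hence

$$KP(T(x)\le\sigma)\le E\sum_{k<\min(T(x),\sigma)}(r+|D^k|).\tag{11}$$

Taking $\sigma=1$ shows that $r\ge0$. The sum in (11) may therefore be extended to all $k<\sigma$.

Condition on the sequence $(z_b)$, and write $P'$ for conditional probability. Put $g=\min_b\varphi(z_b)>0$. By (10), $K\ge\ell(z_b)(g-b+a(z_b))$. For $b<g-r$, inequality (11) with $\sigma=T(z_b)$ and Lemma 8 give

$$P'(T(x)\le T(z_b))\le\frac{r+a(z_b)}{g-b+a(z_b)}\le\frac{r+b/2}{g-b/2}.$$

The last expression increases with $b$. If $r<g$, put $s=(g+r)/(2g)$. Then

$$r+\sum_{b\ge0}P'(T(x)>T(z_b))\ \ge\ r+\int_0^{g-r}\frac{g-r-b}{g-b/2}\,db\ =\ g\,(3-2s+4s\ln s).$$

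The factor in parentheses is least at $s=e^{-1/2}$, where it equals $3-4/\sqrt e<1$. So the left side is at least $(3-4/\sqrt e)g$, and this is trivially true also when $r\ge g$. By Lemma 1, the expectation of the left side is at most $r+|x|=\varphi^*$. ∎

The choice of $n$ stock levels thus reduces, within this factor, to a search over the single number $b\le2K$. A cycle of $z_b$ contains at most $b+1$ demands. Simulation therefore estimates all the costs $\varphi(z_b)$ to relative error $\varepsilon$, with high probability, in time polynomial in $n$, $K$ and $1/\varepsilon$.
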